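# Distributed Data Association and the Permanent with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many bits must sensors exchange to solve a Bayesian data association problem with a guaranteed error? With $n$ events and measurements, pooling the likelihoods takes about $n^2$ bits. We study a constant number of sensors with unrestricted local computation, numbers of polylogarithmic length, and no bound on degrees. Polylogarithmic factors are omitted below. Deterministically, approximating the partition function within a factor $e^E$ takes $\Theta(n^2/E)$ bits for $1\le E\le n/\log^5 n$, so pooling is optimal for a constant factor. Randomization does better. When missed detections and false alarms have positive weight, $O(n^{3/2}/\epsilon)$ bits give the partition function within a factor $e^\epsilon$, all association probabilities within $\epsilon$, and an approximate posterior sample. For the permanent of an arbitrary nonnegative matrix, $O(n^{7/4}+n^{3/2}/\epsilon)$ bits suffice. Near-linear communication is impossible: a randomized constant-factor approximation requires $\Omega(n^{4/3})$ bits.**

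## I. Introduction

Joint probabilistic data association (JPDA) [2] weighs all the ways of matching measurements to events. Its normalizing constant is a partition function of weighted matchings, of which the permanent is a special case. Building on Bayati et al. [3], Oh [1] gave a deterministic approximation scheme for JPDA with bounded degrees and weights. He distributed it by letting each sensor collect all the data within a sufficient number of hops. In a crowded scene, this amounts to transmitting the whole likelihood matrix.

This paper asks whether that much communication is necessary. The running time of centralized algorithms has been studied intensively, for both randomized [4], [5] and deterministic methods [6]–[8], but these algorithms assume access to the whole matrix. Belief propagation [9] is easy to distribute, but its value for the permanent can be wrong by an exponential factor [10].

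Communication has mainly been studied for finding matchings [11], [12]. In particular, Blikstad et al. [11] showed that two parties can find a maximum bipartite matching with $\tilde O(n)$ bits. We know of no earlier subquadratic protocol, and no earlier superlinear lower bound, for approximating general nonnegative permanents within a constant factor.

We prove both, and we determine the deterministic trade-off between accuracy and communication up to logarithmic factors. For two sensors and numbers of $O(\log n)$ bits, the bounds at constant accuracy are as follows.

| Task | Deterministic | Randomized |
|---|---|---|
| JPDA partition function, with missed detections and false alarms | $\tilde\Theta(n^2)$ | $\tilde\Omega(n^{4/3})$, $\tilde O(n^{3/2})$ |
| Permanent of a nonnegative matrix | $\tilde\Theta(n^2)$ | $\tilde\Omega(n^{4/3})$, $\tilde O(n^{7/4})$ |
| One association probability within $1/10$, perfect matchings | $\tilde\Omega(n^{3/2})$ | $\tilde\Omega(n^{6/5})$, $\tilde O(n^{7/4})$ |

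The protocols publish the large entries of the matrix and replace the small ones by a field. Which entries count as large depends on a vector of prices for the events. The key fact is that a single price vector is valid for *every* division into large and small entries. This gives the sensors a fixed target to search for. The prices they find then control the variance of a sparse random copy of the matrix.

Several ideas are borrowed. Cutting planes were used to save communication in [11], [13]. Our inequalities rest on the theory of Heilmann and Lieb [14], an interpolation in the style of Plefka [15], and one-variable arguments in the style of [16], [17]. Maintaining ratios of partition functions along an annealing schedule comes from [4], and the sampling rule is Midzuno's [18]. The closest analogue of our sparse copy is the determinant-preserving sparsifier for Laplacians in [19].

Section II defines the problem, and Section III states the inequalities. Sections IV and V give the deterministic and randomized protocols. Section VI proves the lower bounds. The longer proofs are in the Appendix.

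## II. Data Association

Let $U$ be the set of events, $V$ the set of measurements, and $n=|U|+|V|$. An instance consists of a nonnegative $U\times V$ matrix $A=(a_{uv})$ and nonnegative vertex weights $b_u,c_v$. Its partition function is

$$Z=Z_A(b,c)=\sum_{M}\ \prod_{(u,v)\in M}a_{uv}\prod_{u\text{ unmatched}}b_u\prod_{v\text{ unmatched}}c_v, \tag{1}$$

where $M$ ranges over matchings. If $Z>0$, the terms divided by $Z$ form the posterior $P_A$. The association probabilities are $\beta_{uv}=P_A((u,v)\in M)$.

In JPDA, $a_{uv}$ is the detection probability $p_{\rm d}$ times a likelihood, $b_u=1-p_{\rm d}$, and $c_v$ is the false alarm rate. An instance is *positive* if all vertex weights are positive.

If $|U|=|V|$ and $b=c=0$, then $Z=\operatorname{per}A$. Conversely, every instance reduces to a permanent of order $n$. For each $v$, add a row with entry $c_v$ in column $v$. Then add $|U|$ columns with entry $b_u$ in each old row $u$ and entry 1 in each new row. The resulting permanent is $|U|!\,Z$.

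There are $s\le n$ sensors, and each column of $A$ is known to one of them. The vertex weights and the ownership of columns are public. All inputs are multiples of $2^{-B}$ in $[0,2^B]$. Messages are broadcast, and the cost is their total length. Local computation, including exact computation with real numbers, is free.

The notation $\tilde O,\tilde\Omega$ hides factors polynomial in $B$ and $\log n$. Since publishing $A$ costs $O(n^2B)$, we assume that $n$ is large and $B\le n$. Zero columns are announced and factored out.

For two sensors, this model also covers $\operatorname{per}(A^1+A^2)$, where sensor $i$ holds $A^i$. Keep both versions of each column, and add a row with entry 1 in those two columns.

## III. Correlation Inequalities

In Sections III–V, intermediate instances may have any public positive vertex weights whose logarithms are bounded in absolute value by $n^{O(1)}$. Subscripts on $Z$ denote deletion of vertices, which is the same as differentiation in their weights. For a positive instance, put $r_i=Z_i/Z$, and write $r$ for the vector $(r_u)_{u\in U}$. Products and quotients of vectors are taken by coordinates.

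Let $w_i$ be the weight of vertex $i$. Define $N_{ij}=\sum_P a(P)Z_P^2$, where $P$ ranges over paths from $i$ to $j$ and $a(P)$ is the product of the edge weights. In particular, $N_{ii}=Z_i^2$.

*Lemma 1 (Heilmann–Lieb [14]):* $Z\ne0$ when all vertex weights have positive real part. For all real vertex weights and $i\neq j$,

$$ZZ_{ij}-Z_iZ_j=\pm N_{ij},\qquad ZZ_i=\sum_l w_lN_{il}. \tag{2}$$

The sign is $+$ if $i$ and $j$ are on opposite sides, and $-$ otherwise.

Both identities follow by induction from $Z=w_iZ_i+\sum_ja_{ij}Z_{ij}$. For positive instances they give

$$C_{uv}:=Z_{uv}/Z-r_ur_v\ge0,\qquad \sum_vc_vC_{uv}\le r_u. \tag{3}$$

They also give $\sum_jw_j|\partial r_i/\partial w_j|=r_i$. Hence halving all vertex weights changes each $r_i$ by a factor of at most 2.

*Lemma 2:* In a positive instance, $\beta_{uv}\le 2a_{uv}r_u/(A^Tr)_v$. If one event is deleted, the new association probabilities are at most $4a_{uv}r_u/(A^Tr)_v$, where $r$ is still that of the original instance.

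*Proof:* For distinct $u,w\in U$, we claim that

$$Z_{uv}Z_w\le Z_{wv}Z_u+Z_{uwv}Z,\qquad Z_{uwv}Z\le Z_{uv}Z_w+Z_{wv}Z_u.$$

Superimpose two matchings counted on the left, and exchange them along one alternating path. This operation is reversible and preserves the product of their weights.

For the first inequality, use the path starting at $w$. By parity it cannot end at $v$. The two terms correspond to whether or not it ends at $u$. For the second, the paths starting at $w$ and $u$ are distinct by parity. Use the path from $w$ unless it ends at $v$, and otherwise use the path from $u$.

Multiply the first inequality by $a_{wv}$, sum over $w\ne u$, and add $a_{uv}Z_{uv}Z_u$ to both sides. The recursion at $v$ gives $Z_{uv}\sum_wa_{wv}Z_w\le2Z_uZ$, which is the first assertion. Substituting it twice into the second inequality gives $Z_{uwv}/Z_w\le4r_u/(A^Tr)_v$. ∎

We now define the approximation used by the protocols. For a matrix $H\ge0$, positive *prices* $q\in\mathbb R^U$, and a nonnegative *field* $f\in\mathbb R^V$, let

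$$F(q,f,y)=\log Z_H(b+y/q,\ c+f)-\sum_uy_u,\qquad \Phi_H(q,f)=\max_{y\ge0}F(q,f,y).$$

The maximum is attained in $[0,1]^U$. At a maximizer, the instance inside the logarithm has $r_u\le q_u$, with equality when $y_u>0$.

For fixed $y$, the function $F$ is convex in $(\log q,\log f)$, being a constant plus the logarithm of a sum of exponentials. Its derivatives in $\log q_u$ lie in $[-1,0]$, and those in $\log f_v$ lie in $[0,1]$. Thus $\Phi_H$ is 1-Lipschitz in each of these coordinates. Denote the derivatives at the lexicographically first maximizer by $-m_u$ and $m_v$. Put $\psi(t)=2\min(t^2,|t|)$.

*Lemma 3:* Consider a positive instance with $A=H+L$ and $H,L\ge0$.

(a) If $r$ is the ratio vector of $A$, then $\Phi_H(r,L^Tr)\le\log Z_A$.

(b) If $L^Tq\le f$ and $L_{uv}q_u\le\kappa f_v$ for all $u,v$, then
$$\log Z_A\le\Phi_H(q,f)+\kappa n\log(n+1)+1.$$

(c) For all $t\in\mathbb R^V$,
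$$\Phi_H(q,fe^t)\le\Phi_H(q,f)+\sum_v\big(m_vt_v+\psi(t_v)\big).$$

The proof is in Appendix VIII-A. Note that the prices in (a) do not depend on $H$.

## IV. A Deterministic Protocol for the Partition Function

Fix a positive instance and an integer $1\le d\le n$. Let $\delta=1/(10n)$, and let $R=n^{O(1)}$ be a sufficiently large integer. We search the grid $\delta\mathbb Z^n\cap[-R,R]^n$. A point $z=(x,\sigma)$ specifies prices $q=e^x$ and a cutoff $e^{\sigma_v}$ for each column. Define

$$p_{uv}=\min(1,a_{uv}q_ue^{-\sigma_v}),\qquad L_{uv}=p_{uv}e^{\sigma_v}/q_u,\qquad H=A-L.$$

Each nonzero entry has a private threshold $\tau_{uv}\in(0,1]$ and is *active* at $z$ if $\tau_{uv}\le p_{uv}$. Let $\theta_{uv}$ be the least multiple of $\delta$ that is at least $\max(\log(\tau_{uv}/a_{uv}),-2R)$. Activity is equivalent to $x_u-\sigma_v\ge\theta_{uv}$, and $\theta_{uv}$ has $O(\log n)$ bits.

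Let $S_v$ be the set of active rows in column $v$. Put $N_v=|S_v|$ and $\mu_v=\sum_up_{uv}$. Call the column *full* if $N_v\ge d$. Define a field $f$, an estimate $\hat f$, and linear forms $\lambda_v$ in a displacement $\Delta=(\Delta x,\Delta\sigma)$:

| Column | $f_v$ | $\hat f_v$ | $\lambda_v(\Delta)$ |
|---|---|---|---|
| full | $e^{\sigma_v}\max(\mu_v,d/2)$ | $e^{\sigma_v}N_v$ | $N_v^{-1}\sum_{u\in S_v}\Delta x_u$ |
| not full | $e^{\sigma_v}\max(\mu_v,2d)$ | $2de^{\sigma_v}$ | $\Delta\sigma_v$ |

Take the derivatives $m$ at $(q,\hat f)$, and put $t_v=\log(f_v/\hat f_v)$. The *score* and the *cut* at $z$ are

$$W(z)=\Phi_H(q,\hat f)+\sum_v\big(m_vt_v+\psi(t_v)\big),\qquad g_z(\Delta)=\sum_vm_v\lambda_v(\Delta)-\sum_um_u\Delta x_u.$$

Lemma 3(c) gives $W(z)\ge\Phi_H(q,f)$.

Every nonzero entry of $H$ is active. Once all active entries have been announced, $H$, $\hat f$ and $g_z$ are therefore public. The score is then obtained within 1 by having each sensor send its share of the sum, rounded up to a multiple of $1/s$.

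*Lemma 4:* Let the thresholds be independent and uniform. With probability at least $1-e^{-n}$, there are a grid point $z^\circ\in[-R+1,R-1]^n$ and a bound $K=O(n\log n)$ with the following properties.

(i) Every grid point $z$ satisfies $W(z)+g_z(z^\circ-z)\le\log Z+O(K/d)$.

(ii) On the cube $Q$ of radius $\delta$ around $z^\circ$, every entry satisfies $a_{uv}e^{x_u-\sigma_v}\le3d^2$, and
$$\sum_{u,v:\,a_{uv}>0}(x_u-\sigma_v-\theta_{uv}+1)_+=O(K+nd\log n).$$

The sensors can also choose their thresholds deterministically, without communicating, so that both properties hold with $K=O(sn\log n)$.

The proof is in Appendix VIII-B. Algorithm 1 uses the lemma to make progress both when it cuts and when it announces an entry.

**Algorithm 1** Price Search

```
Input: d, private thresholds, step limit J
ρ = indicator function of [−R,R]^n
for J steps, or until ρ has mass zero, do
    z̄ = centroid of ρ;  z = nearest grid point
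    Each sensor says whether it has an unannounced entry active at z
    if some sensor does then
        The first such sensor announces one (u, v, a_uv, θ_uv)
        Multiply ρ(x',σ') by exp(−(x'_u − σ'_v − θ_uv + 1)_+)
        Set ρ(x',σ') = 0 where a_uv exp(x'_u − σ'_v) > 3d²
    else
        Compute the score W(z)
        Set ρ(z') = 0 where g_z(z' − z̄) > 0
    end if
end for
Return the point with the least computed score W
```

*Theorem 1:* For a positive instance, random thresholds and a suitable $J$, Algorithm 1 uses $\tilde O(snd)$ bits. With probability at least $1-e^{-n}$, its output satisfies

$$L^Tq\le f,\qquad L_{uv}q_u\le e^{\sigma_v}\le 2f_v/d,\qquad a_{uv}q_u\le4d^2e^{\sigma_v}, \tag{4}$$

$$\log Z-k\le\Phi_H(q,f)\le W\le\log Z+k, \tag{5}$$

where $k=O(n\log n/d)$. With deterministic thresholds, (4) and (5) always hold with $k=O(sn\log n/d)$, and the cost is $\tilde O(sn(d+s))$.

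*Proof:* The density $\rho$ is always log-concave. Every closed halfspace containing the centroid of such a density carries at least $1/e$ of its mass [20].

At an announcement, $x_u-\sigma_v-\theta_{uv}\ge-2\delta$ at the centroid. Thus at least $1/e$ of the mass is multiplied by at most $e^{-0.8}$, and the total mass is multiplied by at most $0.8$. A cut with $g_z\ne0$ also multiplies the mass by at most $0.8$.

Suppose that every score exceeds the bound in Lemma 4(i) by more than 1. Then $g_z(z^\circ-z)<-1$ at every cut. Since $|g_z(\Delta)|\le n\|\Delta\|_\infty$, every cut retains $Q$. By Lemma 4(ii), the mass stays above $(2\delta)^ne^{-O(K+nd\log n)}$.

After $J$ steps the mass is also at most $0.8^J(2R)^n$. These bounds conflict for a suitable $J=O(K+nd\log n)$. This proves the last inequality in (5), and each step costs $\tilde O(s)$ bits.

The first two parts of (4) hold by construction, so Lemma 3(b) gives the first inequality in (5). The last part of (4) holds for announced entries because the centroid lies in the convex support of $\rho$ and $3e^{2\delta}\le4$. Unannounced entries are inactive, so they have $a_{uv}q_u<e^{\sigma_v}$. ∎

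*Theorem 2:* For any instance and $1\le E\le n$, a deterministic protocol with $\tilde O(s^2n^2/E)$ bits decides whether $Z=0$ and otherwise estimates $\log Z$ within $E$.

*Proof:* Add $\eta=e^{-2n^3}$ to every vertex weight. This increases $Z$ by at most $e^{-n^3}$, whereas a nonzero $Z$ is at least $2^{-nB}$. Apply Theorem 1 with $d=\lceil Csn\log n/E\rceil$ for a large constant $C$. If $d>n$, publish $A$ instead. ∎

## V. A Randomized Protocol with Subquadratic Communication

We next turn the coarse estimate (5) into an accurate one by sampling from $L$. Algorithm 2 preserves $L^Tq$ exactly, which keeps the variance small. It also uses a public estimate $\hat r$ of $r$, so that important entries are sampled even where the prices $q$ are misleading.

**Algorithm 2** Sparse Copy

```
Input: public q, H, r̂, and a sample size D
for each column v in which L = A − H is nonzero, its sensor does
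    π(u)  = L_uv q_u / (Lᵀq)_v
    π'(u) = a_uv r̂_u / (Aᵀr̂)_v
    ν = (π + π')/2;  ω = π/ν
    Draw u_1 from π and u_2, ..., u_D from ν, independently
    π̂(u) = Σ_{j: u_j = u} ω(u_j) / Σ_j ω(u_j)
    L̂_uv = π̂(u) (Lᵀq)_v / q_u
    Publish the nonzero L̂_uv with relative precision n^(−3)
end for
Return Â = H + L̂
```

The cost is $\tilde O(nD)$. Write $\hat Z=Z_{\hat A}$ and $\Lambda=\max_u\sum_va_{uv}/(b_uc_v)$. The recursion at $u$ gives

$$1/(1+\Lambda)\le b_ur_u\le1. \tag{6}$$

*Theorem 3:* Consider a positive instance and $1/n\le\epsilon\le1/4$. Suppose that $L^Tq\le f$, $L_{uv}q_u\le2f_v/d$ and $\Phi_H(q,f)\le\log Z+k$, with $k\ge0$. Suppose also that $\hat r_u/r_u\in[1/4,4]$ for all $u$, and that

$$D\ge C\log^4n\left(\frac{k+n/d+\log(1+\Lambda)}{\epsilon^2}+\frac{\sqrt n}{\epsilon}\right)$$

for a large constant $C$. Fix any set $\mathcal E$ of matchings. With probability at least $1-n^{-6}$, the ratios $\hat Z/Z$ and all $\hat Z_u/Z_u$ lie in $[1-\epsilon,1+\epsilon]$, and $|P_{\hat A}(\mathcal E)-P_A(\mathcal E)|\le6\epsilon$.

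The proof is in Appendix VIII-C. The theorem takes an estimate of $r$ within a factor 4 and returns the estimate $\hat Z_u/\hat Z$ within a factor 2. This allows the vertex weights to be halved repeatedly.

*Theorem 4:* For $0<\epsilon<1$, a randomized protocol publishes a matrix $\hat A$ with the following property. For each fixed set $\mathcal E$ of matchings, with probability at least $1-n^{-3}$,

$$e^{-\epsilon}\le Z_{\hat A}/Z_A\le e^\epsilon,\qquad|P_{\hat A}(\mathcal E)-P_A(\mathcal E)|\le\epsilon.$$

(i) For positive instances, the cost is $\tilde O(\sqrt s\,n^{3/2}/\epsilon)$.

(ii) For permanents, the cost is $\tilde O(\sqrt s\,(n^{7/4}+n^{3/2}/\epsilon))$. A zero permanent is reported as such, with the same probability.

By a union bound, all association probabilities are within $\epsilon$ with probability at least $1-1/n$. Taking expectations for each $\mathcal E$ shows that a matching drawn from $P_{\hat A}$ has a law within total variation distance $\epsilon+n^{-3}$ of $P_A$.

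*Proof:* We may assume $\epsilon\ge n^{-1/2}$, and in (ii) also $s\le\sqrt n$. Otherwise publishing $A$ meets the bound.

(i) Use vertex weights $(\zeta b,\zeta c)$. Start with a power of two $\zeta=2^{O(B+\log n)}$ for which $\Lambda\le1$. By (6), $r$ is then known within a factor 2.

At each stage, run Algorithm 1 with $d=\lceil\sqrt{n/s}/\epsilon\rceil$, and then Algorithm 2 with accuracy $\epsilon/100$. Update $\hat r$ and halve $\zeta$. The updated estimate is within a factor 4 for the next stage. Stop after the stage $\zeta=1$.

There are $\tilde O(1)$ stages, and $D=\tilde O(\sqrt{sn}/\epsilon)$ suffices for each. The cost $\tilde O(snd+nD)$ is as claimed.

(ii) Let
$$d=\min\{n,\lceil(n^{3/4}+\sqrt n/\epsilon)/\sqrt s\,\rceil\}.$$
Run Algorithm 1 with all vertex weights equal to the number $\eta$ from Theorem 2. This decides whether $\operatorname{per}A=0$. Suppose it is nonzero, and keep the output $q,\sigma,H,f$.

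Consider the instances with $b_u=\zeta/q_u$ and $c_v=\zeta e^{\sigma_v}$. Denote their partition functions by $Z(\zeta)$ and their approximations by $\Phi^\zeta$. By (4), they have $\Lambda\le4nd^2/\zeta^2$.

For $\zeta\le1/n$, we have $c+f\le(1+2/n)f$. Replacing $y$ by $y+\zeta$ in the definition of $\Phi$ therefore gives

$$\Phi_H^\zeta(q,f)\le W+3\le\log\operatorname{per}A+k\le\log Z(\zeta)+k,$$

where $k=\Theta(n\log n/d)$. So the same $q,H,f$ satisfy the hypotheses of Theorem 3 for every $\zeta\le1/n$.

Lemma 3(b) also gives $Z(1/n)\le e^{O(k)}\operatorname{per}A$. The polynomial $Z(\zeta)$ has nonnegative coefficients and constant term $\operatorname{per}A$. Hence $Z(\zeta)\le(1+\epsilon/100)\operatorname{per}A$ for $\zeta\le e^{-Ck}$, with $C$ a large constant.

Now halve $\zeta$ from $2n^2$ down to this value, as in (i). Rerun Algorithm 1 only in the $O(\log n)$ stages with $\zeta>1/n$. Use accuracy $1/4$ in every stage but the last, and $\epsilon/100$ in the last.

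There are $O(k)$ stages, and $k=\tilde O(\sqrt s\min(n^{1/4},\epsilon\sqrt n))$. The last stage needs $D=\tilde O(\sqrt{sn}/\epsilon)$, and the others need $D=\tilde O(\sqrt n)$. The total cost is

$$\tilde O\big(snd+kn^{3/2}+\sqrt s\,n^{3/2}/\epsilon\big),$$

as claimed. In the last stage, apply Theorem 3 to the set of perfect matchings and to its intersection with $\mathcal E$. This gives the conclusions for $b=c=0$.

In both parts there are $O(n\log n)$ stages, so the total failure probability is at most $n^{-3}$. ∎

## VI. Lower Bounds

*Theorem 5:* The following bounds hold for two sensors and $B=O(\log n)$. Randomized protocols must succeed with probability $2/3$.

(a) For $1\le E\le n/\log^5n$, estimating $\log Z$ within $E$ deterministically requires $\tilde\Omega(n^2/E)$ bits.

(b) For $1/n\le\epsilon\le1$, estimating $\log Z$ within $\epsilon$ requires $\tilde\Omega(n^{4/3}\epsilon^{-2/3})$ bits, even with randomization.

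(c) When $b=c=0$ and $Z>0$, estimating one specified association probability within $1/10$ requires $\tilde\Omega(n^{3/2})$ bits deterministically and $\tilde\Omega(n^{6/5})$ bits with randomization.

Parts (a) and (b) hold for $b=c=1$ with all row and column sums at most $1/4$. By Section II, they also hold for permanents.

*Proof:* Let the sensors hold strings of $N$ bits at Hamming distance $\Delta$. Estimating $\Delta$ with error less than $\sqrt N$ requires $\Omega(N)$ bits, even with randomization [21].

Estimating $\Delta$ within $N/10$ deterministically also requires $\Omega(N)$ bits. Take $2^{\Omega(N)}$ strings at mutual distance at least $N/4$. If inputs $(X,X)$ and $(X',X')$ had the same transcript, then so would $(X,X')$, which is impossible.

*Encoding.* Let $d\ge2$ be a power of two. Split each string into pieces of $d^2/4$ bits. Write each piece as a $d\times d$ matrix by replacing each bit with one of the two $2\times2$ permutation matrices. All row and column sums are $d/2$, and corresponding matrices have $2(N-\Delta)$ common ones in total. Each pair of pieces will occupy a block of $\Theta(d)$ vertices, so $N=\Theta(nd)$.

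*Extracting a derivative.* Suppose $h$ is analytic with $|h|\le n$ on the closed unit disc. Its Taylor polynomial of degree $m=\lceil2\log_2n\rceil$ is within $1/n$ of $h$ on $[0,1/2]$. On this interval, Markov's inequality gives $\|p'\|_\infty\le4m^2\|p\|_\infty$ for polynomials of degree $m$.

Thus $\|p\|_\infty$ is at most twice the maximum of $|p|$ on a dyadic grid of spacing at most $1/(8m^2)$. It follows that $O(\log^2n)$ values of $h$, each within $\epsilon\ge1/n$, determine $h''(0)$ within $O(\epsilon\log^4n)$. A randomized protocol can supply all these values reliably by taking medians of $O(\log n)$ runs.

*Parts (a) and (b).* A block has events $u_i,u'_i$ and measurements $v_i,v'_i$, for $1\le i\le d$. The pairs $u_iv_i$ and $u'_iv'_i$ are edges of weight $1/8$.

The first sensor owns the $v_i$ and adds an edge $u'_jv_i$ whenever its matrix has a one at $(i,j)$. The second owns the $v'_j$ and likewise adds $u_iv'_j$. These edges have weight $t/(8d)$.

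Let $h(t)=\log Z$. For complex $|t|\le1$, the absolute edge weights at each vertex sum to at most $1/4$. Induction on the vertex recursion gives $|Z/Z_i-1|\le1/2$ in every induced subgraph. Hence $h$ is analytic and $|h|\le n$.

At $t=0$, deleting one or both ends of an edge of weight $1/8$ multiplies $Z$ by $8/9$. Therefore $h''(0)$ is $(8/9)^4(8d)^{-2}$ times a sum over ordered pairs of added edges in the same block:

- Two edges of one sensor contribute $-1$ if they share a vertex, and 0 otherwise.
- Edges of different sensors, at positions $(i,j)$ and $(i',j')$, contribute
$$(9/8)^{[i=i']+[j=j']}-1=\tfrac18[i=i']+\tfrac18[j=j']+\tfrac1{64}[i=i'][j=j'].$$

The row and column sums are fixed, so only the last term has a total that depends on the input. Thus $h''(0)$ is a known number plus a fixed nonzero multiple of $\Delta/d^2$.

Estimates of $\log Z$ with error $\epsilon$ therefore give $\Delta$ within $O(\epsilon d^2\log^4n)$. For (a), put $\epsilon=E$ and take $d$ to be a small constant times $n/(E\log^4n)$. For (b), take $d$ to be a small constant times $(n/(\epsilon^2\log^8n))^{1/3}$.

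*Part (c).* View the permanent as a sum over cycle covers of a directed graph with a loop of weight 1 at every vertex. There are $\ell$ blocks. Block $i$ consists of two sets $S_i,T_i$ of $d$ vertices each.

The first sensor's matrix gives arcs from $S_i$ to $T_i$. The transpose of the second sensor's matrix gives arcs back. These arcs have weight $t/(8d)$, and the two sensors own the columns $T_i$ and $S_i$, respectively.

Add hubs $o_1,\dots,o_\ell$, indexed cyclically. Add arcs of weight $\gamma/d$ from $o_i$ to all of $S_i$, and arcs of weight 1 from all of $S_i$ to $o_{i+1}$. A cycle cover either uses every hub loop or has one cycle through all the hubs. The loop at $o_1$ therefore has probability $1/(1+\gamma^\ell\prod_iR_i)$, where

$$R_i(t)=\frac1d\sum_Pa(P)\frac{\operatorname{per}(G_i-P)}{\operatorname{per}G_i}.$$

Here $G_i$ is block $i$, and $P$ ranges over its directed paths from $S_i$ to $S_i$, including single vertices.

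For $|t|\le1$, the nonloop arcs leaving a vertex within its block have total absolute weight at most $1/16$. Expand over the cycle through a vertex $u$. By induction, every induced subgraph $G$ of a block satisfies

$$\left|\frac{\operatorname{per}G}{\operatorname{per}(G-u)}-1\right|\le\sum_{j\ge2}16^{-j}2^{j-1}=\frac1{112}.$$

Hence $|R_i-1|\le1/111+\sum_{j\ge2}16^{-j}2^{j+1}<1/2$. So $h=\sum_i\log R_i$ is analytic and $|h|\le n$.

If the two matrices in block $i$ have $I_i$ common ones, then
$$R_i=1+\frac{t^2}{64d^3}\left(\frac{d^3}4-2I_i\right)+O(t^4).$$
Thus $h''(0)$ is a known number plus a fixed nonzero multiple of $\Delta/d^3$.

Given estimates of the loop probability within $1/10$, binary search over $\gamma\in[1/2,2]$ to precision $1/n$ determines $h(t)$ within $O(1)$. We obtain $\Delta$ within $O(d^3\log^4n)$. Take $d=\tilde\Theta(n^{1/2})$ in the deterministic case and $d=\tilde\Theta(n^{1/5})$ in the randomized case. ∎

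## VII. Conclusions

For a constant number of sensors, a deterministic constant-factor approximation of the partition function requires essentially as much communication as pooling the likelihoods. Randomization saves a polynomial factor, even for arbitrary nonnegative permanents. Both tasks need polynomially more communication than finding a matching.

The randomized bounds are not tight. At constant accuracy, the exponent for the partition function lies between $4/3$ and $3/2$ for positive instances, and between $4/3$ and $7/4$ for permanents. Our protocols also use many rounds, and we have not bounded their local running time.

## VIII. Appendix

### A. Proof of Lemma 3

For positive $c$, call a real vector $b$ *admissible* if $Z_S(b,c)>0$ for every $S\subseteq U$. Positive vectors are admissible. Increasing $b$ preserves admissibility because $Z$ is affine in each coordinate.

Decreasing $c_v$ to a smaller positive value also preserves it. To see this, use downward induction on $S$, starting from $Z_U=\prod_vc_v$. For $u\notin S$, the denominator of $Z_S/Z_{S\cup\{u\}}$ stays positive by induction. By (2), the ratio does not decrease as $c_v$ decreases.

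*A tangent inequality.* The polynomial $p(b,\xi)=Z(b,1/\xi)\prod_v\xi_v$ is homogeneous of degree $|U|$. Let $b,c,c'$ be positive, and let $b'$ be admissible for $c'$. Put $X=(b,1/c)$ and $X'=(b',1/c')$.

For nonreal $t$, all coordinates of $X'+tX$ lie in one open half-plane. Lemma 1 and homogeneity give $p(X'+tX)\ne0$. Hence
$$p(X'+tX)=p(X)\prod_i(t+\alpha_i)$$
with real $\alpha_i$. By the monotonicity just proved, this is positive for all $t\ge0$, so every $\alpha_i>0$. Therefore

$$\log\frac{p(X')}{p(X)}\le\sum_i(\alpha_i-1)=\langle\nabla\log p(X),X'-X\rangle.$$

With $s_v=\log(c'_v/c_v)$ and the ratios $r_i$ taken at $(b,c)$, this reads

$$\log\frac{Z(b',c')}{Z(b,c)}\le\langle r,b'-b\rangle+\sum_v\Big[c_vr_vs_v+(1-c_vr_v)(e^{-s_v}-1+s_v)\Big]. \tag{7}$$

*Part (a).* Start with matrix $H$, column weights $c+L^Tr$, and row weights $b'=b+y/r$. Process the entries of $L$ one at a time. For $\ell=L_{uv}$, add $\ell$ to the matrix and subtract $\ell r_u$ from the weight of $v$. We show that $b'_u$ can be changed so that $b'$ stays admissible and $\log Z-\langle r,b'\rangle$ does not decrease.

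Use the old matrix and the new column weights to write $Z=\alpha_0+\alpha_1b'_u$ and $Z_v=\gamma_0+\gamma_1b'_u$. Admissibility gives $\alpha_1>0$, and (2) gives $\alpha_0\gamma_1\ge\alpha_1\gamma_0$. The partition functions before and after the step are

$$(\alpha_0+\ell r_u\gamma_0)+(\alpha_1+\ell r_u\gamma_1)b'_u\quad\text{and}\quad(\alpha_0+\ell\gamma_1)+\alpha_1b'_u.$$

Both slopes are positive. For $e_1>0$, the maximum of $\log(e_0+e_1x)-r_ux$ is $\log(e_1/r_u)-1+r_ue_0/e_1$. The new maximum is at least the old one, because

$$\log(\alpha_1+\ell r_u\gamma_1)\le\log\alpha_1+\frac{\ell r_u\gamma_1}{\alpha_1},\qquad\frac{\alpha_0+\ell r_u\gamma_0}{\alpha_1+\ell r_u\gamma_1}\le\frac{\alpha_0}{\alpha_1}.$$

Choose $b'_u$ to attain the new maximum. In the new instance, $Z_S>0$ whenever $u\in S$, since this quantity involves neither $b'_u$ nor the added entry. For $u\notin S$, the same-side case of (2) shows that $Z_S/Z_{S\cup\{u\}}$ is nondecreasing in $S$. It is thus at least $Z/Z_u>0$, and $b'$ remains admissible.

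At the end, the matrix is $A$ and the column weights are $c$. Inequality (7) with $c'=c$ gives $F(r,L^Tr,y)\le\log Z_A(b,c)$ for every $y\ge0$.

*Part (b).* For $0\le t\le1$, define

$$\Gamma(t)=\max_{y\ge0}\Big\{\log Z_{H+tL}\big(b+y/q,\ c+(1+1/n-t)f\big)-\sum_uy_u\Big\}.$$

This is a maximum of smooth functions over the compact set $[0,1]^U$. It is Lipschitz, and for almost every $t$ its derivative is the partial derivative at a maximizer. At that maximizer $r\le q$, so $L^Tr\le f$. Using (3),

$$\Gamma'(t)=\sum_{u,v}L_{uv}(C_{uv}+r_ur_v)-\sum_vf_vr_v\le\sum_u\frac\kappa{q_u}\sum_vf_vC_{uv}\le\frac{\kappa n}{1+1/n-t}.$$

Integrate, and use $\Gamma(1)\ge\log Z_A$ and $\Gamma(0)\le\Phi_H(q,f)+1$.

*Part (c).* First suppose that all $|t_v|\le1$. Apply (7) to $H$, from $(b+y/q,c+f)$ to $(b+y'/q,c+fe^t)$. Here $y$ is the maximizer and $y'\ge0$ is arbitrary. The optimality conditions bound the row term by $\sum_u(y'_u-y_u)$.

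Put $\vartheta=f_v/(c_v+f_v)$, so that $s_v=\log(1-\vartheta+\vartheta e^{t_v})$. Then $|s_v|\le|t_v|$, and Hoeffding's lemma gives $s_v\le\vartheta t_v+t_v^2/8$. Also $e^{-s_v}-1+s_v\le(e-2)t_v^2$. Since $m_v=f_vr_v$, the term of column $v$ is at most $m_vt_v+t_v^2$.

For general $t$, change the coordinates with $|t_v|>1$ afterwards. Each adds at most $|t_v|\le m_vt_v+\psi(t_v)$, by the Lipschitz bound. ∎

### B. Proof of Lemma 4

*The target.* Let $r$ be the ratio vector of $(1+1/d)A$. Round $\log r$ to the grid to obtain $x^\circ$, and put $q^\circ=e^{x^\circ}$. Let $T_v=\sum_ua_{uv}q^\circ_u$, and let $T'_v$ be this sum without its $d$ largest terms. Obtain $\sigma_v^\circ$ by rounding
$$\log\frac{T'_v+T_v/d}{2d}$$
down to the grid. These coordinates are polynomially bounded by (1), so a suitable $R$ can be fixed in advance.

For any splitting $A=H+L$ with $H,L\ge0$, put $f^\circ=L^Tq^\circ+T/d$. Lemma 3(a) for $(1+1/d)A$ and the Lipschitz bound give

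$$\Phi_H(q^\circ,f^\circ)\le\log Z+n/d+1. \tag{8}$$

*Choosing the thresholds.* Fix grid points $z,z'$, and write $\Delta=z'-z$. Take $p,S,N,\mu$ at $z$, and put $\kappa_{uv}=a_{uv}e^{x'_u-\sigma'_v+2}$. Define

$$\xi_v=\sum_{u\in S_v}\Big(\Delta x_u-\log\frac{\sum_wp_{wv}e^{\Delta x_w}}{\mu_v}\Big),\qquad I_v=N_v\log\frac{N_v}{\mu_v}-N_v+\mu_v,$$

$$X_v=\sum_{u:\,a_{uv}>0}\Big[\tfrac12\big(\log(\kappa_{uv}/\tau_{uv})\big)_+-\log(1+\kappa_{uv})\Big].$$

For independent uniform thresholds, these have bounded exponential moments:

- The inequality $1+p(e^t-1)\le e^{p(e^t-1)}$ gives $\mathbb Ee^{\xi_v}\le1$, so $\mathbb Ee^{(\xi_v)_+}\le2$.
- The Chernoff bound gives $\Pr(I_v\ge t)\le2e^{-t}$, so $\mathbb Ee^{I_v/2}\le3$.
- Direct integration gives $\mathbb E\max(1,\sqrt{\kappa/\tau})\le1+\kappa$, so $\mathbb Ee^{X_v}\le1$.

Columns are independent, and there are $e^{O(n\log n)}$ pairs of grid points. Thus, with probability at least $1-e^{-n}$, the sums of $(\xi_v)_+$, of $I_v$, and of $X_v$ are all at most $K=O(n\log n)$, simultaneously for all pairs.

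The same argument applies to the columns of one sensor, and that event depends only on the sensor's own data. Each sensor can therefore choose thresholds for which it holds. The totals are then $O(sn\log n)$. From now on, take $z'=z^\circ$.

*Part (ii).* We have $T_ve^{-\sigma_v^\circ}\le2d^2e^\delta$, which gives the bound $3d^2$ on $Q$. The $d$ largest $\kappa_{uv}$ in a column are $O(d^2)$, and the others sum to $O(d)$. Hence $\sum_u\log(1+\kappa_{uv})=O(d\log n)$.

On $Q$, each term of the sum in (ii) is at most $(\log(\kappa_{uv}/\tau_{uv}))_+$. The bound on $\sum_vX_v$ proves (ii).

*Part (i).* We claim that each column has a number $e_v\ge0$ with

$$\log(f_v^\circ/\hat f_v)\ge\lambda_v(\Delta)+t_v-e_v,\qquad e_v+\psi(t_v)\le\frac{(\xi_v)_++10I_v}{d}. \tag{9}$$

Suppose the column is not full. Then $H$ has fewer than $d$ nonzero entries in it, so
$$f_v^\circ\ge T'_v+T_v/d\ge2de^{\sigma_v^\circ}.$$
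Take $e_v=t_v$, which is zero unless $\mu_v>2d$. In that case $N_v<\mu_v/2$, so $I_v\ge\mu_v/7$. Hence $t_v+\psi(t_v)\le3\log(\mu_v/(2d))\le4I_v/d$.

Suppose the column is full. Since $f_v^\circ\ge e^{\sigma_v}\sum_up_{uv}e^{\Delta x_u}$,

$$\log(f_v^\circ/\hat f_v)\ge\lambda_v(\Delta)+\alpha-\xi_v/N_v,\qquad\alpha=\log(\mu_v/N_v).$$

Take $e_v=(\xi_v)_+/d+(\log(d/(2\mu_v)))_+$. We have
$$I_v=N_v(e^\alpha-1-\alpha)\ge(d/e)\min(\alpha^2,|\alpha|).$$
Since $|t_v|\le|\alpha|$, this gives $\psi(t_v)\le6I_v/d$. If the second term of $e_v$ is positive, then $|\alpha|\ge\log2$, and that term is at most $|\alpha|\le4I_v/d$. This proves (9).

Finally, apply the convexity of $F$ at the maximizer for $(q,\hat f)$. Together with (9), it gives

$$\Phi_H(q^\circ,f^\circ)\ge\Phi_H(q,\hat f)+g_z(\Delta)+\sum_vm_v(t_v-e_v)\ge W(z)+g_z(\Delta)-11K/d.$$

Combining this with (8) proves (i). ∎

### C. Proof of Theorem 3

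We first ignore rounding. For one column, put $\Omega=\sum_j\omega(u_j)$. After a random reordering, the sample has density $\Omega/D\le2$ with respect to the product law $\nu^D$. Hence $\mathbb E\hat\pi=\pi$, and the new column is unbiased.

For the analysis, replace the columns one at a time in a uniformly random order, obtaining matrices $A_0=A,A_1,\dots,A_{|V|}=\hat A$. Let $\mathcal Y$ consist of $Z$, all $Z_w$ with $w\in U$, and $Z(1+P(\mathcal E))$. Each $Y\in\mathcal Y$ is a polynomial with nonnegative coefficients that is affine in each column. Thus $Y_i=Y(A_i)$ is a martingale.

Call time $i$ *good* if $|Y_j/Y_0-1|\le\epsilon/2$ for all $Y\in\mathcal Y$ and $j\le i$, and the first $i$ samples were regular in the sense of (11) below.

*One step.* Fix a good time $i$, a polynomial $Y$, and a column $v$ not yet replaced. Columns in which $L$ vanishes contribute zero throughout. Put

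$$\beta(u)=\frac{L_{uv}}{Y_i}\frac{\partial Y}{\partial a_{uv}}(A_i),\qquad\bar\beta=\sum_u\beta(u)\le1,\qquad\varphi=\frac{\beta-\bar\beta\pi}{\nu}.$$

The ratio vector of $A_i$ is within a factor 8 of $\hat r$. Weighting matchings by $1+\mathbf 1_{\mathcal E}$ at most doubles their probabilities. Lemma 2 therefore gives $\beta\le256\pi'\le512\nu$ for every $Y$. Thus $|\varphi|\le512$ and $\mathbb E_\nu\varphi=0$.

If $v$ is replaced next, then

$$Y_{i+1}/Y_i-1=\Omega^{-1}\sum_j\varphi(u_j). \tag{10}$$

Call the sample *regular* if, for every $u$ and $Y$,

$$\Omega\ge D/2,\qquad\hat\pi(u)\le4\pi(u)+\frac{C_1\log n}D,\qquad\Big|\sum_j\varphi(u_j)\Big|\le C_1\sqrt{D\log n}. \tag{11}$$

For a suitable constant $C_1$, this fails with probability at most $n^{-10}$ under $\nu^D$, and at most twice that under the true law. The first and third conditions follow from Hoeffding's inequality. The second follows from the first and the Chernoff bound $2D\nu(u)+O(\log n)$ on the number of occurrences of $u$.

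*Total variance.* Put $V_v=\mathbb E_\nu\varphi^2$. We claim that at a good time

$$\sum_{v\text{ not replaced}}V_v=O(k'),\qquad k'=k+\log(1+\Lambda)+\frac{n\log n}d+\frac{n\log^2n}D. \tag{12}$$

In each remaining column, multiply $L_{uv}$ by $1+\chi(u)$, where
$$\chi=\gamma(\varphi-\mathbb E_\pi\varphi),\qquad\gamma=2^{-12}.$$
Then $|\chi|\le1/4$ and $\mathbb E_\pi\chi=0$. Call the resulting matrix $\tilde A=H+\tilde L$.

Both sampling and this perturbation preserve $L^Tq$. By (11), $\tilde L_{uv}q_u=O(1/d+\log n/D)f_v$. Lemma 3(b) now bounds $Z_{\tilde A}$ in terms of $\Phi_H(q,f)$. By (6) and goodness, $Y(\tilde A)/Y_i\le4(1+\Lambda)Z_{\tilde A}/Z_A$. Therefore
$$\log(Y(\tilde A)/Y_i)\le O(k').$$

For a lower bound, treat the $H$ and $L$ parts of an entry as parallel edges. Jensen's inequality gives

$$\log(Y(\tilde A)/Y_i)\ge\sum_v\sum_u\beta(u)\log(1+\chi(u))\ge\sum_v\sum_u\beta(u)\big(\chi(u)-\chi(u)^2\big).$$

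In each column,
$$\sum_u\beta\chi=\gamma\sum_u(\beta-\bar\beta\pi)\varphi=\gamma V_v.$$
Using $\beta\le512\nu$ and $\pi\le2\nu$, we also have
$$\sum_u\beta\chi^2\le2\gamma^2(512+2)V_v\le\gamma V_v/2.$$
Comparing the upper and lower bounds proves (12).

*Concentration.* Let $X_i=(Y_{i+1}-Y_i)/Y_0$ if time $i$ is good and the next sample is regular. Otherwise let $X_i=0$. By (10) and (11), $|X_i|=O(\sqrt{\log n/D})$.

The density $\Omega/D$ cancels the denominator in (10). Since $\varphi$ is bounded and has mean zero under $\nu$, the conditional mean of $X_i$ is $O(n^{-10})$.

Given the next column $v$, the conditional second moment is $O(V_v/D)$. This column is uniform among the $|V|-i$ remaining ones. By (12), the conditional variances sum to $O(k'\log n/D)$.

Freedman's inequality [22] states that a martingale with increments bounded by $a$ and total conditional variance at most $\sigma^2$ ever deviates by $t$ with probability at most $2\exp(-t^2/(2\sigma^2+2at/3))$. Our choice of $D$ makes $D\epsilon^2/(k'\log^2n)$ larger than any required constant. Apply the inequality to the centered $X_i$. For each $Y$, all partial sums of the $X_i$ have absolute value at most $\epsilon/2$, except with probability $n^{-9}$.

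Take a union bound over $\mathcal Y$ and over irregular samples. By induction, every time is good with probability at least $1-n^{-6}$.

Rounding changes the weight of each matching by a factor $e^{O(n^{-2})}$. Hence $Y(\hat A)/Y(A)\in[1-\epsilon,1+\epsilon]$ for every $Y\in\mathcal Y$. Dividing the estimate of $Z(1+P(\mathcal E))$ by that of $Z$ gives

$$|P_{\hat A}(\mathcal E)-P_A(\mathcal E)|\le\frac{4\epsilon}{1-\epsilon}\le6\epsilon.\qquad∎$$

## References

[1] S. Oh, "A distributed deterministic approximation algorithm for data association," in *Proc. DCOSS*, 2011.

[2] Y. Bar-Shalom and T. Fortmann, *Tracking and Data Association*. Academic Press, 1988.

[3] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali, "Simple deterministic approximation algorithms for counting matchings," in *Proc. STOC*, 2007.

[4] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, pp. 671–697, 2004.

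[5] X. Chen, H. Guo, E. Vigoda, and X. Yang, "An $\tilde O(n^3)$-time FPRAS for the permanent," arXiv:2609.20717, 2026.

[6] Y. Yin and X. Zhang, "Deterministic approximate counting beyond bounded degree," arXiv:2611.41741, 2026.

[7] D. Dong and V. Jain, "A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix," arXiv:2609.11049, 2026.

[8] S. Kudria, J. Luo, and M. Majid, "Subexponential approximation of the permanent in deterministic polynomial time," arXiv:2609.10516, 2026.

[9] J. Williams and R. Lau, "Approximate evaluation of marginal association probabilities with belief propagation," *IEEE Trans. Aerospace and Electronic Systems*, vol. 50, 2014.

[10] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," in *Proc. FOCS*, 2019.

[11] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, "Nearly optimal communication and query complexity of bipartite matching," in *Proc. FOCS*, 2022.

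[12] Z. Huang, B. Radunovic, M. Vojnovic, and Q. Zhang, "Communication complexity of approximate maximum matching in the message-passing model," arXiv:1704.08462, 2017.

[13] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[14] O. Heilmann and E. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, pp. 190–232, 1972.

[15] T. Plefka, "Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model," *J. Phys. A*, vol. 15, 1982.

[16] L. Gurvits, "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, 2008.

[17] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[18] H. Midzuno, "On the sampling system with probability proportionate to sum of sizes," *Ann. Inst. Statist. Math.*, vol. 3, pp. 99–107, 1952.

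[19] D. Durfee, J. Peebles, R. Peng, and A. Rao, "Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees," in *Proc. FOCS*, 2017.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, pp. 307–358, 2007.

[21] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, pp. 1299–1317, 2012.

[22] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.
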